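# A Sharp Noise Threshold for Glauber Dynamics in Data Placement with Many Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the noise parameter $\beta$ of the Glauber dynamics for the unit-cache data placement game can be when resources are numerous. Suppose that there are $n$ agents and $k$ resources, that the largest player cost is $u<\infty$, and that each player affects at most $d\ge3$ others. We show that, as $k/d\to\infty$, the worst-case threshold for fast mixing is $\beta u=\ln(k\lambda_c(d))+o(1)$, where $\lambda_c(d)=(d-1)^{d-1}/(d-2)^d$. At any fixed distance below this value, every instance mixes in $O(n\ln\frac n\epsilon)$ steps, with a constant independent of $k$ and $d$. At any fixed distance above it, and for $k/d$ large enough, some instances need $e^{\Omega(n/d)}$ steps, and the normalizing constant has no FPRAS unless NP = RP. For large $d$, the slow instances can be taken to be metric. We also bound the worst-case mixing time from above and below when no locality is assumed.

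**Index Terms:** Data placement; Glauber dynamics; potential games; mixing time; phase transitions; hard-core model.

## I. Introduction

In the data placement problem, agents with limited storage decide which resources to cache, and each agent obtains the remaining resources from the cheapest cache that holds them. Etesami [1] wrote this problem as a potential game and proposed Glauber dynamics as a distributed algorithm for it. A larger noise parameter $\beta$ concentrates the stationary distribution on better allocations, but it can also slow convergence. It is therefore important to know how far $\beta$ can be raised.

For $n$ agents, $k$ resources, and largest player cost $u$, Theorem 2 of [1] gives mixing time $O(n\ln\frac n\epsilon)$ when $\beta u\le k/(6n)$. That paper also remarks, without proof, that the range extends to $\beta u=O(\ln(k/d))$ if each player affects at most $d$ others. Both statements suggest that having more resources permits a larger $\beta$. Our goal is to find out exactly how much larger.

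### A. Related Work

Much of the work on data placement concerns centralized approximation under metric costs; see [2] and the recent paper [3]. Sufficient conditions for fast mixing in facility location and other submodular models with binary variables appear in [4], [5]. They do not address the dependence on the number of resources.

The hard-core model gives an independent set $I$ of a graph the weight $\lambda^{|I|}$. On graphs of maximum degree $d$, it is tractable for $\lambda<\lambda_c(d)$ [6], and its Glauber dynamics mix in $O(n\ln n)$ steps there [9], [10]. Beyond $\lambda_c(d)$, the dynamics can be exponentially slow [7] and approximate counting is hard [8]. Our examples transfer these two negative results to data placement. Hard-core models have also been used recently to sample colorings and Potts models [14], [15], whose interactions are pairwise.

In data placement, each agent has $k$ states, one client can couple many agents, and interaction strengths are not bounded as $k$ grows. To handle this, we combine the list-deletion recursion of Gamarnik and Katz [11] with the square-root potential known from two-spin systems [12]. We obtain coupling independence in the sense of [13]. The new ingredient is an inequality specific to the game: the bound $u$ forces a trade-off among the resources of one agent. This trade-off makes the $k$-state recursion contract all the way to $\lambda_c(d)$.

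Passing from influence bounds to entropy contraction is by now a familiar step [9], [10], [15], [16]. We give a direct argument, in the spirit of Lu and Yau [17] and Marton [18], because we need constants independent of both $k$ and $d$.

Our main results are Theorems 1 and 2. For unit caches, finite $u$, and $d\ge3$, they locate the worst-case threshold at
$$\beta u=\ln\big(k\lambda_c(d)\big)+o(1)\qquad\text{as }k/d\to\infty,$$
uniformly in $d$. If also $d\to\infty$, this equals $\ln(k/d)+1+o(1)$. Thus the remark in [1] holds with leading constant one, and neither that constant nor the additive term can be improved. Theorem 3 treats instances without locality. We do not determine the exact threshold when $k/d$ stays bounded.

### B. Notations

We write $[n]=\{1,\dots,n\}$, and $t_{\rm mix}(\epsilon)$ for the first time at which the worst-case total variation distance from stationarity is below $\epsilon\in(0,\frac12]$. Relative entropy is denoted by $\mathrm{KL}$, and $\chi^2(\mu\|q)=\sum(\mu-q)^2/q$. We let $W(\mu,\nu)$ be the least expected Hamming distance over couplings of $\mu$ and $\nu$. This is a jointly convex metric. We use the fact that $d\lambda_c(d)$ decreases from $12$ at $d=3$ to the limit $e$.

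## II. Problem Formulation and Preliminary Results

We use the unit-cache model of [1] with $k\ge2$ resources. Demands $w_j^\ell$, placement costs $f_i^\ell$, and access costs $c_{ij}=c_{ji}$ are arbitrary nonnegative numbers. For an allocation $x\in[k]^n$, let $X^\ell=\{i:x_i=\ell\}$ and $\operatorname{dist}(j,X)=\min_{i\in X}c_{ij}$.

The value at $X=\emptyset$ is not specified in [1], but it must be finite for $u$ to be finite. We allow any finite value $\operatorname{dist}(j,\emptyset)=c_{0j}\ge\max_i c_{ij}$, which can be viewed as the cost of reaching an origin server. The objective and the player costs are
$$\Phi(x)=\sum_{j,\ell}w_j^\ell\operatorname{dist}(j,X^\ell)+\sum_i f_i^{x_i},\qquad c_i(x)=\sum_{j,\ell}w_j^\ell\big(\operatorname{dist}(j,X^\ell)-c_{ij}\big)^++f_i^{x_i}.$$
In each step, a uniformly chosen player $i$ selects resource $\ell$ with probability $P_i(\ell\mid x)\propto e^{-\beta c_i(\ell,x_{-i})}$. The chain is reversible with respect to $\pi\propto e^{-\beta\Phi}$. We set
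$$u=\max_{i,x}c_i(x),\qquad b=\beta u,\qquad \lambda_0=\frac{e^b-1}{k-1}.$$
An instance is *$d$-local* if the action of each player affects the costs of at most $d$ other players.

A *clause* $\kappa$ consists of a set of agents, a resource, and a weight $\theta_\kappa>0$. It is *satisfied* if one of its agents holds its resource. Let $Y_\kappa(x)$ be the indicator that it is not satisfied.

**Lemma 1.** *There is a finite family of clauses such that*
$$\beta\Phi(x)=\sum_\kappa\theta_\kappa Y_\kappa(x)+\beta\sum_i f_i^{x_i},\qquad \beta c_i(x)=\sum_{\kappa\ni i}\theta_\kappa Y_\kappa(x)+\beta f_i^{x_i}.$$
*Let $\partial j$ be the set of other agents that share a clause with $j$, called its neighbors. In a $d$-local instance, $|\partial j|\le d$.*

*Proof.* Let $B(j,t)=\{i:c_{ij}\le t\}$. Then $\operatorname{dist}(j,X)$ is the length of the set of $t\in[0,c_{0j})$ with $X\cap B(j,t)=\emptyset$. Requiring also that $i\in B(j,t)$ gives $(\operatorname{dist}(j,X)-c_{ij})^+$. We therefore take as clauses the sets $B(j,t)$ with resource $\ell$, weighted by $\beta w_j^\ell$ times the length of the corresponding interval of $t$.

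Suppose that $i\ne j$ share a clause of resource $\ell$. Start from the allocation in which everyone holds some $m\ne\ell$, and switch $j$ to $\ell$. This strictly decreases $c_i$, so $j$ affects $i$. ∎

Let $\gamma_{i\ell}$ be the total weight of the clauses of resource $\ell$ that contain $i$. Define
$$a_{i\ell}=e^{-\beta f_i^\ell}\le1,\qquad A_i=\sum_\ell a_{i\ell},\qquad z_{i\ell}=e^{\gamma_{i\ell}}-1.$$
Then $P_i(\ell\mid x)$ is proportional to $U_{i\ell}(x)=a_{i\ell}e^{h}$, where $h$ is the total weight of those clauses of resource $\ell$ that contain $i$ and are satisfied by no other agent. In particular, $a_{i\ell}\le U_{i\ell}(x)\le a_{i\ell}+z_{i\ell}$.

When $i$ is fixed, we drop it from the notation. A set of resources used as a subscript denotes a sum, as in $a_L=\sum_{m\in L}a_m$.

**Lemma 2.** *For every agent $i$ and allocation $x$,*
$$A_i\le\sum_\ell U_{i\ell}(x)\le A_i+\sum_\ell z_{i\ell}\le(1+\lambda_0)A_i.\tag{1}$$
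*Moreover, if $L\subseteq[k]$, $|L|\ge2$, and $\ell\notin L$, then*
$$\big(\sqrt{z_\ell}+\sqrt{z_L}\big)^2\le(1+z_\ell)(1+z_L)\le\frac{e^b}{|L|-1}\,a_L.\tag{2}$$

*Proof.* Evaluating $\beta c_i\le b$ at the allocation in which everyone holds $m$ gives
$$e^ba_m\ge\prod_{m'\ne m}(1+z_{m'}).\tag{3}$$
Since $a_m\le1$, we get $(e^b-1)a_m\ge\sum_{m'\ne m}z_{m'}$. Summing over $m$ proves (1).

For $m\in L$, (3) also gives $e^ba_m\ge(1+z_\ell)(1+z_L-z_m)$. Summing over $m\in L$ proves the second inequality in (2). The first is Cauchy–Schwarz. ∎

By (1), any two update distributions of an agent are within total variation distance $\lambda_0/(1+\lambda_0)$. Path coupling therefore works when $(d-1)\lambda_0<1$. Reaching the true threshold requires (2).

## III. Fast Mixing below the Threshold

In this section and in Appendix I, the instance is $d$-local with $d\ge3$ and $k\ge d+3$, and for some $\delta\in(0,1)$,
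$$\lambda:=\frac{e^b}{k-d-2}\le(1-\delta)\lambda_c(d).\tag{4}$$
Thus $\lambda_0\le\lambda\le4$ and $d\lambda\le12$.

### A. The Influence of One Agent

A *pinning* $\tau$ fixes the resources of some agents, and the other agents are *free*. We write $\pi^\tau$ for the conditional distribution, and $(\tau,i\leftarrow m)$ for the pinning that also fixes $x_i=m$.

**Lemma 3.** *For every pinning $\tau$, free agent $i$, and resources $m,m'$,*
$$W\big(\pi^{\tau,i\leftarrow m},\pi^{\tau,i\leftarrow m'}\big)\le C_0:=97/\delta.$$

*Proof.* The proof has four steps.

**I) The induction hypothesis.** A *subsystem* consists of a set $S$ of agents, a subfamily of the clauses restricted to $S$, and lists $L_i\subseteq[k]$ with $|L_i|\ge k-|\partial i\setminus S|$. Its distribution on $\prod_{i\in S}L_i$ is
$$\mu(x)\propto\prod_{i\in S}a_{ix_i}\,\exp\Big(-\sum_\kappa\theta_\kappa Y_\kappa(x)\Big).$$
Each $\pi^\tau$ is a subsystem on its free agents. For $\ell\in L_i$ and $L=L_i\setminus\{\ell\}$, inequality (2) gives
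$$\big(\sqrt{z_\ell}+\sqrt{z_L}\big)^2\le\lambda a_L,\qquad \mu(x_i=\ell\mid x_{-i})\le\frac{\lambda}{1+\lambda}.\tag{5}$$

Put $\alpha=(1-\delta)^{1/4}$ and $K_0=\sqrt\lambda/(1-\alpha)$. We prove by induction on $|S|$ that, whenever $i\in S$ has at most $r:=d-1$ neighbors in $S$,
$$W\big(\mu(\cdot\mid x_i\ne\ell),\mu\big)\le K_0\sqrt{\mu(x_i=\ell)}.\tag{6}$$
We may assume that $\ell\in L_i$.

**II) The recursion.** Let $\mu'$ be the subsystem on $S\setminus\{i\}$ with the same lists and clauses. The weight of a configuration $(x_i=m,x')$ equals the $\mu'$-weight of $x'$ times
$$a_m\prod_\kappa\big(1+(e^{\theta_\kappa}-1)Y_\kappa(x')\big)=a_m+\sum_{B\subseteq\partial i\cap S}\omega_{m,B}\,\mathbf 1[E_{m,B}].$$
The product runs over the clauses of resource $m$ that contain $i$, and $E_{m,B}$ is the event that no agent of $B$ holds $m$. The coefficients obtained by expanding the product satisfy $\omega_{m,B}\ge0$ and $\sum_B\omega_{m,B}\le z_m$.

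Enumerate $B$ as $j_1,j_2,\dots$, and define
$$p_t=\mu'(x_{j_t}=m\mid x_{j_1},\dots,x_{j_{t-1}}\ne m),\qquad Q_{m,B}=\prod_t(1-p_t),\qquad \sigma_{m,B}=\sum_t\sqrt{p_t}.$$
Each $j_t$ has just lost the neighbor $i$. Hence it has at most $r$ remaining neighbors, and deleting $m$ from its list leaves a subsystem. Applying (6) to these deletions one at a time gives
$$W\big(\mu'(\cdot\mid E_{m,B}),\mu'\big)\le K_0\sigma_{m,B}.$$
When $|S|=1$, only $B=\emptyset$ occurs and no hypothesis is needed. Set
$$y_m=\sum_B\omega_{m,B}Q_{m,B},\qquad R_m=a_m+y_m,\qquad T_m=\sum_B\omega_{m,B}Q_{m,B}\sigma_{m,B}.$$
Then $\mu(x_i=m)\propto R_m$. By convexity, for every nonempty $J\subseteq L_i$,
$$W\big(\mu(x_{-i}\in\cdot\mid x_i\in J),\mu'\big)\le K_0T_J/R_J.\tag{7}$$
This step did not use the restriction on the number of neighbors of $i$.

**III) Contraction.** Let $\zeta=r(r-1)^{-(1-1/r)}$. The weighted AM–GM inequality gives
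$$\zeta y^{1/r}\le1+y\qquad(y\ge0).\tag{8}$$
Pad the sequence $(p_t)$ with zeros to length $r$, and let $\bar p$ be its mean. Then $Q_{m,B}\le(1-\bar p)^r$ and $\sigma_{m,B}^2\le r^2\bar p$. Writing $\lambda_c=\lambda_c(d)=r^r/(r-1)^{r+1}$, we obtain
$$Q_{m,B}^{1-1/r}\sigma_{m,B}^2\le r^2\bar p(1-\bar p)^{r-1}\le r(1-1/r)^{r-1}=\zeta\lambda_c^{-(1-1/r)}.$$
Hölder's inequality over the pairs $(m,B)$ with $m\in J$ now yields
$$T_J^2\le\zeta\,y_J^{1+1/r}(z_J/\lambda_c)^{1-1/r}.\tag{9}$$

Let $L=L_i\setminus\{\ell\}$. Divide all the quantities $a,z,y,R,T$ by $a_L$, which preserves (9). Write $R,T$ for the rescaled $R_\ell,T_\ell$, and $R',T'$ for the rescaled $R_L,T_L$. Then
$$R'=1+y_L,\qquad p:=\mu(x_i=\ell)=\frac{R}{R+R'}.$$
By (5), the numbers $s=\sqrt{z_\ell/\lambda}$ and $s'=\sqrt{z_L/\lambda}$ satisfy $s+s'\le1$. Since $1-1/r\ge\frac12$ and $z_\ell,z_L\le\lambda_c$, relations (4), (8), and (9) imply
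$$T^2\le\alpha^2s\,\zeta R^{1+1/r},\qquad T'^2\le\alpha^2s'\,R'(R'-1).$$
By Cauchy–Schwarz,
$$p\Big(\frac TR+\frac{T'}{R'}\Big)^2\le\alpha^2\,\frac{\zeta R^{1/r}+R-R/R'}{R+R'}\le\alpha^2.$$
For the last inequality, apply (8) at $y=R/R'^2$ and use $R'\ge1$ and $r\ge2$:
$$R'+R/R'\ge\zeta R^{1/r}R'^{\,1-2/r}\ge\zeta R^{1/r}.$$
By (7), the left side of (6) is therefore at most
$$p\Big(1+K_0\frac TR+K_0\frac{T'}{R'}\Big)\le\sqrt p\,\big(\sqrt\lambda+\alpha K_0\big)=K_0\sqrt p.$$
This completes the induction.

**IV) An arbitrary agent.** If $i$ has up to $d$ free neighbors, then (5) gives $T_m/R_m\le d\sqrt\lambda$. By (7), the distance in the lemma is at most $1+2d\lambda/(1-\alpha)\le1+96/\delta$. ∎

### B. The Mixing Time

The next lemma is deduced from Lemma 3 in Appendix I.

**Lemma 4.** *There is $C=\exp(O(\delta^{-2}))$ such that one step of the dynamics reduces $\mathrm{KL}(\nu\|\pi)$ to at most $(1-\frac1{Cn})\mathrm{KL}(\nu\|\pi)$, for every distribution $\nu$.*

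**Theorem 1.** *Let $d\ge3$ and $\delta\in(0,1)$. Every $d$-local instance with*
$$e^{\beta u}\le(1-\delta)(k-d-2)\lambda_c(d)$$
*has $t_{\rm mix}(\epsilon)\le C_\delta\,n\ln\frac n\epsilon$, where $C_\delta$ depends only on $\delta$.*

*Proof.* After $\lceil n\ln(2n/\epsilon)\rceil$ steps, every agent has been selected, except with probability at most $\epsilon/2$. Condition on such a sequence of selections, and order the agents by the times of their last updates.

Let $U_i^<(x)$ be $U_{ix_i}(x)$ computed as if the agents after $i$ were absent. In the product $\prod_iU_i^<(x)$, each satisfied clause is counted exactly once, so this product is proportional to $\pi(x)$. By (1), its sum over $x$ is at most $(1+\lambda)^n\prod_iA_i$.

Suppose that the agents before $i$ have taken their values in $x$. Then the last update of $i$ selects $x_i$ with probability at most $U_i^<(x)/A_i$, because the later agents can only lower $U_{ix_i}$. Hence the resulting distribution is at most $(1+\lambda)^n\pi$ pointwise, and its relative entropy is at most $n\ln5$. By Lemma 4 and Pinsker's inequality, a further $\lceil Cn\ln(4n/\epsilon^2)\rceil$ steps bring its distance from $\pi$ below $\epsilon/2$. ∎

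## IV. Slow Mixing and Hardness above the Threshold

### A. A Family of Instances

By rescaling costs, we may take $\beta=1$ in the examples. For a vertex set $S$ in a multigraph, $E(S)$ denotes the edges with both ends in $S$.

**Lemma 5.** *Let $G$ be a loopless $\Delta$-regular multigraph, let $g\ge1$ be an integer, and let $b>0$. Put $w=b/(\Delta+1)$, and suppose that*
$$e^{g/(k-1)}-1\le\Lambda\le\frac{ge^b}{k-1}.\tag{10}$$
*For every $n\ge(g+\Delta/2)|V(G)|$, there is a $(g(\Delta+1)-1)$-local instance with $n$ agents and $u=b$ that has the following property. It contains disjoint groups $C_v$, $v\in V(G)$, and under $\pi$ the set $S=\{v:C_v\cap X^1\ne\emptyset\}$ has probability proportional to*
$$\Lambda^{|S|}e^{-w|E(S)|}.\tag{11}$$
*If $G$ is bipartite and $g\ge\Delta$, the access costs can be chosen to form a metric.*

*Proof.* Each group $C_v$ consists of $g$ servers with no demand. A server has placement cost $\phi\in[0,b]$ for resource $1$, and $w$ for every other resource.

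For each edge $vv'$, add a client with demand $w$ for resource $1$, no other demand, and zero placement costs. Its access cost is $0$ to the servers in $C_v\cup C_{v'}$. All other access costs are $1$, including the origin costs and the cost from a client to its own cache. Pad the instance with agents that have no demand, no placement costs, and the largest access cost to every other agent.

The clauses are the sets $C_v\cup C_{v'}$, each of weight $w$, which gives the stated locality. Only servers have nonzero costs. A server pays $\phi$ if it holds resource $1$. Otherwise it pays at most $(\Delta+1)w=b$, with equality when $X^1=\emptyset$. Thus $u=b$.

Exactly $\Delta|S|-|E(S)|$ clauses are satisfied. Summing over the allocations within each group gives (11) with
$$\Lambda(\phi)=e^{\Delta w}\Big[\Big(1+\frac{e^{w-\phi}}{k-1}\Big)^g-1\Big].$$
We have $\Lambda(0)\ge ge^b/(k-1)$. By convexity, $\Lambda(b)\le(1+\frac1{k-1})^g-1\le e^{g/(k-1)}-1$. Hence some $\phi$ gives the required $\Lambda$.

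For the metric version, let $\Delta$ distinct servers of each left group $C_v$ act as the clients of the edges at $v$. Set $c_{jj}=0$ for all $j$. The cost between the client of $vv'$ and any other agent of $C_v\cup C_{v'}$ is $1$. All remaining costs, including origin costs, are $2$. These costs form a metric. The clauses are those above, together with a singleton clause of weight $w$ at each client. Such a singleton acts exactly like the placement cost $w$ on resources $2,\dots,k$, so we remove that placement cost from the clients. The calculation is then unchanged. ∎

Suppose now that $G$ is bipartite with sides $V_1,V_2$ of size $N$. Let $\iota(S)=|S\cap V_1|-|S\cap V_2|$. Let $Z_+$, $Z_-$, and $Z_0$ be the total weights (11) of the sets with $\iota>0$, $\iota<0$, and $|\iota|\le1$, respectively.

**Lemma 6.** *The instance of Lemma 5 satisfies*
$$t_{\rm mix}(1/4)\ge\frac{n}{8N}\cdot\frac{\min(Z_+,Z_-)}{Z_0}.$$

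*Proof.* Let $\Omega$ be the less likely of the events $\{\iota>0\}$ and $\{\iota<0\}$. A transition leaving $\Omega$ joins two allocations with $|\iota|\le1$, and either it or its reverse removes a vertex from $S$. From any allocation, a vertex is removed with probability at most $2N/n$. By reversibility, the stationary flow out of $\Omega$ is at most $\frac{2N}n\pi(|\iota|\le1)$. Since $\pi(\Omega)\le\frac12$, the mixing time is at least $\pi(\Omega)$ divided by four times this flow [19, Ch. 7]. ∎

### B. Sharpness of Theorem 1

We use two results on the hard-core model with activity $\Lambda$ and degree $\Delta\ge3$.

- **Mossel, Weitz, and Wormald [7, Theorem 2.2].** There is $\epsilon_\Delta>0$ such that the following holds for each $\Lambda\in(\lambda_c(\Delta),\lambda_c(\Delta)+\epsilon_\Delta)$, some $\xi>0$, and all large $N$. There is a $\Delta$-regular bipartite multigraph with sides of size $N$ in which the independent sets with $|\iota|\le\xi N$ have total weight at most $e^{-\xi N}Z^*$. Here $Z^*$ is the smaller of the total weights of the independent sets with $\iota>0$ and with $\iota<0$.

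- **Sly and Sun [8, Theorem 1, in the strong form stated after Theorem 2].** For each $\Lambda>\lambda_c(\Delta)$ there is $\xi'>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates the partition function of $\Delta$-regular graphs $G$ within a factor $e^{\xi'|V(G)|}$.

**Theorem 2.** *For every $\delta>0$ there are $C,c>0$ such that the following holds whenever $d\ge3$, $k\ge Cd$, and $e^b\ge(1+\delta)k\lambda_c(d)$.*

1. *For every $n\ge Cd$, there is a $d$-local instance with $n$ agents, $k$ resources, $\beta u=b$, and $t_{\rm mix}(1/4)\ge e^{cn/d}$. If $d\ge C$, its access costs can be chosen to form a metric.*
2. *For fixed $d,k,b$, there is no FPRAS for $\sum_xe^{-\beta\Phi(x)}$ on $d$-local instances with $k$ resources and $\beta u=b$, unless NP = RP.*

*Proof.* We first choose the parameters of Lemma 5. Let $\varrho=(1+\delta)^{1/3}$, and fix $\Delta_0\ge3$ with $(\Delta_0+1)\lambda_c(\Delta_0)\le\varrho e$.

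If $d$ exceeds a suitable $d_0(\delta)$, take $\Delta=\Delta_0$ and $g=\lfloor(d+1)/(\Delta+1)\rfloor$. Then $g\ge\Delta$ and $g\ge d/(\varrho(\Delta+1))$. Otherwise take $\Delta=d$ and $g=1$. Using $\lambda_c(d)>e/d$, we have in both cases
$$g(\Delta+1)-1\le d,\qquad \frac{ge^b}{k-1}\ge\varrho^3g\lambda_c(d)\ge\varrho\lambda_c(\Delta).$$

Only finitely many values of $\Delta$ occur for a given $\delta$. For each of them, fix $\Lambda$ with
$$\lambda_c(\Delta)<\Lambda<\min\{\varrho\lambda_c(\Delta),\ \lambda_c(\Delta)+\epsilon_\Delta\}.$$
Since $g\le d\le k/C$, condition (10) holds for large $C$. Also $e^b>C$. By increasing $C$, we can therefore make $w$ as large, and $\eta:=\Lambda e^{-w/2}$ as small, as we wish.

Split any vertex set $S$ into the set $I$ of its vertices with no neighbor in $S$ and the remainder $J$. The set $I$ is independent and $|E(S)|\ge|J|/2$. Hence the weight (11) is at most $\Lambda^{|I|}\eta^{|J|}$.

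For part 1, take the graph of [7] with $N=\lfloor n/(2g+\Delta)\rfloor\ge n/(6d)$. If $|\iota(S)|\le1$ and $|J|\le\xi N/2$, then $|\iota(I)|\le\xi N$. Counting the sets with larger $J$ separately gives, for large $w$,
$$Z_0\le(1+\eta)^{2N}e^{-\xi N}Z^*+(1+\Lambda)^{2N}e^{-w\xi N/4}\le2e^{-\xi N/2}Z^*,$$
where we used $Z^*\ge\Lambda$. Since $Z_\pm\ge Z^*$, Lemma 6 proves part 1.

For part 2, apply Lemma 5 to an arbitrary $\Delta$-regular graph. The normalizing constant of the instance is an explicit multiple of the sum of the weights (11). That sum lies between the hard-core partition function and $(1+\eta)^{|V(G)|}$ times it. For $\eta<\xi'/2$, an FPRAS would give the approximation excluded by [8]. ∎

**Remark 1.** Since $(k-d-2)/k\to1$ as $k/d\to\infty$, Theorems 1 and 2 give the threshold stated in the introduction. For small $d$, the examples use clients with $c_{jj}>0$, which the non-metric model of [1] permits. We claim sharpness for metric instances only when $d$ is large as well.

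## V. Instances without Locality

We now return to the parameters $n$, $k$, and $u$ of [1, Theorem 2]. Recall that $\lambda_0=(e^{\beta u}-1)/(k-1)$.

**Theorem 3.** *Every instance satisfies*
$$t_{\rm mix}(\epsilon)\le\lceil n\ln(2n/\epsilon)\rceil+\lceil n(1+\lambda_0)^n\ln(2/\epsilon)\rceil.$$
*Conversely, there are absolute constants $C,c>0$ with the following property. For all $k\ge2$, $n\ge C$, and $b\ge C$ with $n\lambda_0\ge C$, some instance with $\beta u=b$ satisfies*
$$t_{\rm mix}(1/4)\ge n(1+\lambda_0)^{cn}.$$

*Proof.* **I) Upper bound.** By (1), an update of agent $i$ can be implemented so that, with probability $1/(1+\lambda_0)$, it is *blind*: it draws from $(a_{i\ell}/A_i)_\ell$ regardless of the state. Couple two copies of the chain using the same agents, coins, and blind draws, and keep them together once they meet. They have met by any time at which the last update of every agent was blind.

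Record the last coin of each agent, starting from independent dummy coins. This record is a stationary Glauber chain for a product measure, so it is positive semidefinite with spectral gap $1/n$. The all-blind state has probability $p=(1+\lambda_0)^{-n}$.

A function $\varphi$ that vanishes at this state satisfies $\operatorname{Var}\varphi\ge p\,\mathbb E\varphi^2$. Hence the chain killed at this state has operator norm at most $1-p/n$. The state is therefore avoided during $t$ given consecutive steps with probability at most $e^{-pt/n}$. All dummy coins are overwritten within $\lceil n\ln(2n/\epsilon)\rceil$ steps, except with probability less than $\epsilon/2$. The bound follows.

**II) Lower bound.** For every large $N$, there is a $3$-regular bipartite multigraph with sides of size $N$ whose nontrivial eigenvalues have absolute value at most $\sqrt8$ [20]. If $S$ has $tN$ vertices on each side, the expander mixing lemma gives
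$$|S|-|E(S)|\le N\Big(2t-\big(3t^2-\sqrt8\,t(1-t)\big)^+\Big)\le\frac{2\sqrt8}{3+\sqrt8}N<0.971N.$$
For large $N$, every $S$ with $|\iota(S)|\le1$ thus has $|S|-|E(S)|\le0.98N$.

Let $\Lambda_0=4^{100}$, and suppose that $\Lambda_0\le\Lambda\le e^w=e^{b/4}$. Then $Z_0\le4^N\Lambda^{0.98N}\le\Lambda^{0.99N}$, whereas $Z_\pm\ge\Lambda^N$. Lemma 6 gives $t_{\rm mix}(1/4)\ge n\Lambda^{N/200}$.

We apply this with $N=\lfloor n/(2g+3)\rfloor$. If $\lambda_0\le\Lambda_0^4$, take $\Lambda=\Lambda_0$ and $g=\lceil\Lambda_0/\lambda_0\rceil$, so that $N=\Omega(n\lambda_0)$. Otherwise take $\Lambda=\lambda_0^{1/4}$ and $g=1$, so that $N=\Omega(n)$. For large $C$, in both cases $N$ is large, $\Lambda\le e^{b/4}$, $\Lambda\le g\lambda_0$, and $g/(k-1)\le2$. Hence (10) holds, and $N\ln\Lambda=\Omega(n\ln(1+\lambda_0))$. ∎

**Remark 2.** If $k\le n$ and $\beta u\le k/(6n)$, then $n\lambda_0<1$, so Theorem 3 recovers the bound of [1]. The proof in [1] implicitly uses $k=O(n)$, which is automatic when every resource must be cached somewhere.

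With an origin server, larger $k$ is meaningful, but the linear dependence on $k/n$ does not persist. For $k\ge n$, Theorem 3 shows that all instances mix in time polynomial in $n$ if and only if
$$\beta u\le\ln(k/n)+\ln\ln n+O(1).$$
In particular, at $\beta u=k/(6n)$ the worst-case mixing time is superpolynomial once $k\ge12n\ln\ln n$.

## VI. Conclusions

When $k/d$ is large and $d\ge3$, the worst-case range of fast mixing for $d$-local data placement ends at $\beta u=\ln(k\lambda_c(d))+o(1)$. Instances in which only one resource is in demand already attain this threshold. Competition among many resources and clients shared by many caches cannot lower it. We leave open the exact threshold for bounded $k/d$, and the threshold for metric instances with small $d$.

## Appendix I

We prove Lemma 4 under assumption (4). For a pinning $\tau$, any agent $i$, and a free agent $j$, define
$$q^\tau_{i\ell}=\mathbb E_{\pi^\tau}P_i(\ell\mid x),\qquad I^\tau(i\ell,jm)=\big|q_{i\ell}^{\tau,j\leftarrow m}-q_{i\ell}^\tau\big|.$$
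If $i$ is free, then $q_i^\tau$ is its marginal distribution. Let $d_\tau(i)$ be the number of free neighbors of $i$, and let $K=e^{16}$.

**Lemma 7.** *For every pinning $\tau$:*

*(a) $P_i(\ell\mid x)\le Kq_{i\ell}^\tau$ for all $i,\ell$ and all $x$ extending $\tau$.*

*(b) $\sum_{i,\ell}I^\tau(i\ell,jm)\le24C_0$ for all free $j$ and all $m$.*

*(c) $\sum_{j\text{ free}}\sum_mq^\tau_{jm}I^\tau(i\ell,jm)\le72C_0\,\frac{d_\tau(i)}d\,q^\tau_{i\ell}$ for all $i,\ell$.*

*Proof.* (a) Among extensions of $\tau$, the weight $U_{i\ell}$ is largest when no free neighbor of $i$ holds $\ell$. By (5), this event has probability at least $(1+\lambda)^{-d}$. By (1), the normalizer varies by a factor of at most $1+\lambda$. Finally, $(1+\lambda)^{d+1}\le K$.

(b) For any choice of signs, the function $\sum_{i,\ell}\pm P_i(\ell\mid x)$ changes by at most $2d\lambda\le24$ when one coordinate of $x$ changes. Now apply Lemma 3.

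(c) Put $\psi=P_i(\ell\mid\cdot)$ and $\tilde\pi^\tau=\psi\pi^\tau/q^\tau_{i\ell}$. The left side equals $q_{i\ell}^\tau$ times the sum of the $\ell_1$ distances between the one-agent marginals of $\tilde\pi^\tau$ and $\pi^\tau$. It is thus at most $2q^\tau_{i\ell}W(\tilde\pi^\tau,\pi^\tau)$, and it suffices to show that
$$W(\tilde\pi^\tau,\pi^\tau)\le3\lambda C_0\,d_\tau(i).$$

We use induction on $d_\tau(i)$. If it is zero, the two distributions coincide. Otherwise, let $j$ be a free neighbor of $i$. With the other coordinates fixed, every choice $x_j=m\ne\ell$ maximizes $U_{i\ell}$, so it maximizes $\psi$ up to a factor $1+\lambda$. By (1), both distributions therefore give $x_j=m$ probability at least $(1+\lambda)^{-2}a_{jm}/A_j$.

By (2), $a_{j\ell}/A_j\le\lambda/(1+\lambda)$, so these lower bounds sum to at least $(1+\lambda)^{-3}\ge1-3\lambda$. We can thus couple the two values of $x_j$ so that they differ with probability at most $3\lambda$. Lemma 3 and the triangle inequality give
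$$W(\tilde\pi^\tau,\pi^\tau)\le3\lambda C_0+\max_mW\big(\tilde\pi^{\tau,j\leftarrow m},\pi^{\tau,j\leftarrow m}\big),$$
which completes the induction. ∎

*Proof of Lemma 4.* Let $X\sim\nu$, and set
$$\mathcal E=\frac1n\sum_i\mathbb E\,\mathrm{KL}\big(\nu(X_i\in\cdot\mid X_{-i})\,\big\|\,P_i(\cdot\mid X)\big).$$
By the chain rule and convexity, one step decreases relative entropy by at least $\mathcal E$. It therefore suffices to prove $\mathrm{KL}(\nu\|\pi)\le Cn\mathcal E$.

We will use the following consequence of the variational formula for entropy. For distributions $p,\mu,q$ with $\mu,q>0$, and for $\eta>0$,
$$\mathrm{KL}(p\|q)\le\Big(1+\frac1\eta\Big)\mathrm{KL}(p\|\mu)+\frac1\eta\ln\sum\mu\Big(\frac\mu q\Big)^\eta.\tag{12}$$
Taking $\eta=1$ gives
$$\mathrm{KL}(p\|q)\le2\,\mathrm{KL}(p\|\mu)+\chi^2(\mu\|q).\tag{13}$$

**I) Revealing the agents in random order.** Let $j_1,\dots,j_n$ be a uniformly random ordering, independent of $X$. Let $\mathcal F_t$ record the first $t$ agents and their values in $X$, and let $\tau_t$ be the resulting pinning. Write
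$$q_i^t=q_i^{\tau_t},\qquad \nu_i^t=\operatorname{Law}(X_i\mid\mathcal F_t),\qquad \bar q_i^t=\mathbb E[P_i(\cdot\mid X)\mid\mathcal F_t].$$
Put $h(\rho)=\rho\ln\rho-\rho+1$ and $\rho_{sm}=\nu^{s-1}_{j_s}(m)/q^{s-1}_{j_sm}$. Define
$$D_s=\mathrm{KL}\big(\nu_{j_s}^{s-1}\|q_{j_s}^{s-1}\big)=\sum_mq^{s-1}_{j_sm}h(\rho_{sm}),\qquad H_s=\mathbb ED_s.$$
The chain rule gives $\sum_sH_s=\mathrm{KL}(\nu\|\pi)$. Define also
$$G_{sm}(i,\ell)=q^{s-1}_{j_sm}\,I^{\tau_{s-1}}(i\ell,j_sm),\qquad \Theta_s(i)=\sum_{\ell,m}G_{sm}(i,\ell)\,h(\rho_{sm}).$$
By Lemma 7(b),
$$\sum_i\Theta_s(i)\le24C_0D_s.\tag{14}$$

We claim that, with $C_1=72KC_0$, for every $i$ and $t$,
$$\chi^2(\bar q_i^t\|q_i^t)\le4C_1\,\mathbb E\Big[\sum_{s>t}\Theta_s(i)\,\Big|\,\mathcal F_t\Big].\tag{15}$$
Note that $q_i^n=P_i(\cdot\mid X)$ and $\sum_mq^\tau_{jm}q_{i\ell}^{\tau,j\leftarrow m}=q^\tau_{i\ell}$. Telescoping therefore gives
$$|\bar q_{i\ell}^t-q_{i\ell}^t|\le\mathbb E\Big[\sum_{s>t}\sum_mG_{sm}(i,\ell)\,|\rho_{sm}-1|\,\Big|\,\mathcal F_t\Big].$$
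The agent $j_s$ is uniform among the $n-s+1$ free agents. Moreover, $q_{i\ell}^{s-1}\le Kq_{i\ell}^t$ by Lemma 7(a), and $\mathbb E[d_{\tau_{s-1}}(i)\mid\mathcal F_t]\le d\,\frac{n-s+1}{n-t}$. Lemma 7(c) thus yields
$$\mathbb E\Big[\sum_{s>t}\sum_mG_{sm}(i,\ell)\,\Big|\,\mathcal F_t\Big]\le C_1q_{i\ell}^t.$$
Young's inequality gives $\vartheta|\rho-1|\le h(\rho)+\vartheta^2$ for $\vartheta\in[0,1]$. Apply it with $\vartheta=|\bar q_{i\ell}^t-q_{i\ell}^t|/(2C_1q_{i\ell}^t)$, which is at most one by Lemma 7(a). Rearranging and summing over $\ell$ proves (15).

**II) A bound for early times.** Joint convexity gives
$$\mathbb E\,\mathrm{KL}\big(\nu_{j_t}^{t-1}\|\bar q_{j_t}^{t-1}\big)\le\mathcal E.\tag{16}$$
Apply (13), and average (15) at time $t-1$ over the free agents. With $C_2=96C_0C_1$, inequality (14) gives
$$H_t\le2\mathcal E+\frac{C_2}{n-t+1}\sum_{s\ge t}H_s.\tag{17}$$

**III) A bound for late times.** Condition on $\mathcal F_{t-1}$ and $j_t=i$. Put $q=q_i^{t-1}$ and $M(m,\ell)=q_{i\ell}^{\tau_{t-1},i\leftarrow m}$. Then $qM=q$. Since $P_i$ does not depend on $x_i$, Lemma 7(a), applied to each of the two pinnings, gives
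$$q_\ell/K\le M(m,\ell)\le Kq_\ell.$$
Hence $\mu=\nu_i^{t-1}M$ satisfies $\mu\le Kq$. By convexity and data processing, it also satisfies $\mathrm{KL}(\mu\|q)\le(1-1/K)D_t$.

For $0\le\rho\le K$, comparing second derivatives shows that
$$\rho^{1+\eta}-1-(1+\eta)(\rho-1)\le\eta(1+\eta)K^\eta h(\rho).$$
The last term of (12) is therefore at most $(1+\eta)K^\eta(1-1/K)D_t$. For a small absolute constant $\eta$, this is at most $(1-\frac1{2K})D_t$. With $K'=2K(1+1/\eta)$, inequalities (12) and (13) give
$$D_t\le K'\,\mathrm{KL}(\nu_i^{t-1}\|\mu)\le K'\Big(2\,\mathrm{KL}(\nu_i^{t-1}\|\bar q_i^{t-1})+\chi^2(\bar q_i^{t-1}\|\mu)\Big).$$

The pair $(\bar q_i^{t-1},\mu)$ is the conditional expectation of $(\bar q_i^t,q_i^t)$. By joint convexity and (15), the $\chi^2$ term has expectation at most $4C_1\sum_{s>t}\mathbb E\,\Theta_s(j_t)$.

For $s>t$, the function $\Theta_s(\cdot)$ is determined by the unordered pinning $\tau_{s-1}$ and by $j_s$. Given these, $j_t$ is uniform among the $s-1\ge t$ pinned agents. Thus (14) and (16) give
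$$H_t\le K'\Big(2\mathcal E+\frac{C_2}t\sum_{s>t}H_s\Big).\tag{18}$$

**IV) Summing the bounds.** We may assume that $n\ge4C_2$. Indeed, adding agents with no clauses and zero placement costs, independent and uniform under $\nu$, preserves (4) and changes neither $\mathrm{KL}(\nu\|\pi)$ nor $n\mathcal E$.

Using (17) for $t\le n/2$ and (18) for $t>n/2$, we obtain for every $t$
$$H_t\le2K'\mathcal E+\frac{2K'C_2}n\sum_{s>t}H_s.$$
Backward induction gives $\sum_tH_t\le2K'e^{2K'C_2}n\mathcal E$. Since $K'$ is an absolute constant and $C_2=O(\delta^{-2})$, the lemma follows. ∎
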